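# Accuracy of the lifted bounds on restricted isometry constants of Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013 Stojnic bounded the upper and lower restricted isometry constants of an $m\times n$ Gaussian matrix through a lifted form of Gordon's inequality, and left open how far these bounds are from the truth. We determine the order of that distance when $m/n\to\alpha$, the sparsity satisfies $k/n\to\beta>0$, and
$$(2+1/K)\beta\le\alpha\le1,\qquad \beta\log(1/\beta)\le K\alpha .$$
For both normalized constants it is $\sqrt{\beta/\alpha}\,\log^{-3/2}(1/\beta)$, up to factors depending only on $K$. Thus the lifted bounds are never exact for $2\beta<\alpha\le1$, and in the above range they overestimate the deviation from isometry by a fraction of exact order $1/\log^2(n/k)$. The improvement comes from a second level of lifting. The matching converse comes from a second moment count of submatrices whose extreme singular vector has no small entries.

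**Index Terms:** Restricted isometry constants; compressed sensing; Gaussian comparison; second moment method.

## 1 Introduction

Compressed sensing recovers a $k$-sparse vector $x\in\mathbb R^n$ from $m<n$ measurements $Ax$. Since [1], many recovery guarantees have been stated in terms of how much $A$ distorts the lengths of sparse vectors. Let $S_{ric}$ be the set of unit vectors with at most $k$ nonzero entries. The normalized upper and lower restricted isometry constants are
$$\xi_+=\frac1{\sqrt m}\max_{x\in S_{ric}}\|Ax\|,\qquad \xi_-=\frac1{\sqrt m}\min_{x\in S_{ric}}\|Ax\|.$$
Throughout, $A$ has i.i.d. standard normal entries, $m/n\to\alpha$ and $k/n\to\beta>0$. We treat both constants together through a sign $s=\pm1$.

The estimates in [1, 2, 3] combine union bounds with tails of Wishart eigenvalues. Stojnic [4] obtained better numerical values by applying Gordon's inequality to exponential moments. To state his bounds, let $Z$ be standard normal and put
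$$I(z)=\frac{z^2-1}2-\log z,\qquad f_\mu(h)=\Big(\frac{h^2}{2\mu}-\nu\Big)_+,$$
$$I_{sph}(c)=\max_{z>0}\Big\{s\sqrt\alpha\,z-\frac{\alpha I(z)}c\Big\},\qquad I_{ric}(c)=\min_{\mu>c,\ \nu\ge0}\Big\{\frac\mu2+\beta\nu+\frac1c\log Ee^{cf_\mu(Z)}\Big\}.$$
The lifted bounds $\hat\xi_\pm$ are defined by
$$s\hat\xi_s=\frac1{\sqrt\alpha}\inf_{c>0}F_s(c),\qquad F_s(c)=-\frac c2+I_{sph}(c)+I_{ric}(c). \tag{1}$$
Theorems 1 and 2 of [4] say that $\limsup sE\xi_s\le s\hat\xi_s$. In the notation there, $c=c_3^{(s)}$, $\mu=2\gamma^{(s)}_{uric}$ and $\nu=\nu^{(s)}_{uric}$. For both signs we take the best $c$, as the tables of [4] do.

Stojnic expected $\hat\xi_+$ to be very close to the truth and left the accuracy of $\hat\xi_-$ undecided. We find the order of both errors in the range $m\gtrsim k\log(n/k)$, with $k/m$ bounded away from $1/2$ from below. Put
$$L=\log(1/\beta),\qquad b=\sqrt{\beta L},\qquad \Delta=\frac{b}{\sqrt\alpha\,L^2}=\sqrt{\frac\beta\alpha}\,L^{-3/2}.$$

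**Theorem 1.** *For every $K\ge1$ there is $C=C(K)$ with the following property. If*
$$(2+1/K)\beta\le\alpha\le1,\qquad \beta L\le K\alpha, \tag{2}$$
*then with probability tending to one*
$$\Delta/C\le\hat\xi_+-\xi_+\le C\Delta,\qquad \Delta/C\le\xi_--\hat\xi_-\le C\Delta .$$
*Moreover, $L^2\Delta/C\le|\hat\xi_\pm-1|\le CL^2\Delta$.*

Every pair with $0<2\beta<\alpha\le1$ satisfies (2) for some $K$, so neither bound is exact at any such pair.

Several later works are related. Sakata and Kabashima [5] estimated the constants by the non-rigorous replica method. Li, Xu and Gu [6] proved converse bounds that match up to a constant factor. Dong, Jiang, Pham and Yao [7] found first-order asymptotics for Wishart matrices with fixed $k$ and for Gaussian Wigner matrices with growing $k$. Theorem 1 requires precision two powers of $L$ beyond first order.

Higher levels of lifting appear in [8] and are analogues of Guerra's interpolation [9]. For bilinear processes the interpolation remainder has no sign. Recent work overcomes this for Ising and spherical spins and obtains variational formulas [10, 11]. We use no such formula. Instead we bound the remainder by the restricted isometry property itself, which works for the minimum as well as the maximum.

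The paper is organized as follows. Section 2 improves both bounds by a multiple of $\Delta$. Section 3 shows that no improvement of larger order is possible. Section 4 contains concluding remarks.

We assume (2) from now on. Constants $C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K$. The symbol $o(1)$ refers to $n\to\infty$ with the other parameters fixed. We write $\phi$ for the normal density and $\Pi(a)=P(|Z|>a)$.

By Gaussian concentration, $P(|\xi_s-E\xi_s|>r)\le2e^{-mr^2/2}$, so it suffices to study $E\xi_s$. We also use two facts about an $m\times p$ standard Gaussian matrix with $p\le m$.

* **(G1)** Its singular values are within $\sqrt p+r$ of $\sqrt m$, except with probability $2e^{-r^2/2}$ [12].
* **(G2)** Its least singular value is below $r\sqrt m$ with probability at most $(rm)^{m-p+1}/(m-p+1)!$ [13].

## 2 Improving the lifted bounds

We add a second level of lifting that carries a small part $\delta$ of the variance. Inserting a level near overlap one is the device used by Auffinger, Chen and Zeng [14] for the Sherrington–Kirkpatrick model. Here it costs $O(b\delta^2)$, while the kink of $f_\mu$ yields a gain of order $b\delta^{3/2}/\sqrt L$.

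### 2.1 Locating the parameters

For $\xi>0$ with $s(\xi-1)>0$ put
$$t=t(\xi)=\frac\alpha\beta\Big(\xi-\frac1\xi\Big)^2 .$$
If $c=\sqrt{\beta t}$, the maximum in $I_{sph}$ is attained at $z=\xi$. Given $\sigma>1$ and $\lambda\ge0$, take $\mu=c/(1-\sigma^{-2})$ and $\nu=\lambda/c$. Using $\log(1+r)\le r$ we get
$$c\big(F_s(c)-s\sqrt\alpha\,\xi\big)\le-\alpha I(\xi)+\frac{\beta t}{2(\sigma^2-1)}+\beta\lambda+e^{-\lambda}\sigma\,\Pi\Big(\sqrt{\tfrac{2\lambda}{\sigma^2-1}}\Big). \tag{3}$$

**Lemma 1.** *We have $s(\hat\xi_s-1)\lesssim b/\sqrt\alpha$, and the infimum in (1) may be restricted to $c\le Cb$. For such $c$, let $(\mu,\nu)$ attain $I_{ric}(c)$, and put $\tau_c=\sqrt{2\mu\nu}$ and $\mathcal Z=Ee^{cf_\mu(Z)}$. Then*
$$\mu\asymp b,\qquad\tau_c\asymp\sqrt L,\qquad1\le\mathcal Z\le2,\qquad\phi(\tau_c)\gtrsim\beta/\sqrt L .$$

*Proof.* With $\sigma^2=1+t$ and $\lambda=L+\log\sigma$, the right side of (3) is at most
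$$-\alpha I(\xi)+\beta\big(L+\tfrac32+\tfrac12\log(1+t)\big).$$
For $j=1,2$ define $z_j$ by $s(z_j-1)>0$ and $\alpha I(z_j)=jC_1b^2$. We have $(z-1/z)^2\lesssim I(z)e^{2I(z)}$ for all $z>0$, and also $I(z_1)\le C_1L/2$ and $L\ge\log2$. So the last display is negative at $\xi=z_1$ if $C_1$ is a large constant. Hence $s\hat\xi_s\le sz_1$.

By (2), $|z_1-1|\asymp|z_2-z_1|\asymp b/\sqrt\alpha$. Since $I_{ric}(c)\ge c/2$, we have $F_s(c)\ge s\sqrt\alpha z_2-2C_1b^2/c$. This excludes $c>Cb$.

The function minimized in $I_{ric}$ tends to infinity as $\mu\downarrow c$ or $\mu+\nu\to\infty$, and its $\nu$-derivative at $\nu=0$ is $\beta-1<0$. Its minimum is therefore a stationary point. Under the law $P_c$ with density $e^{cf_\mu}\phi/\mathcal Z$, stationarity reads
$$P_c(|h|>\tau_c)=\beta,\qquad E_c[h^2;\,|h|>\tau_c]=\mu^2 .$$
The first equation gives $1\le\mathcal Z=(1-\Pi(\tau_c))/(1-\beta)\le2$. Thus $\Pi(\tau_c)\le\beta$ and $\tau_c\gtrsim\sqrt L$.

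On $\{|h|>\tau_c\}$ the density is proportional to that of $N(0,\sigma^2)$, where $\sigma^{-2}=1-c/\mu$. The second equation therefore gives $\mu^2\asymp\beta(\sigma^2+\tau_c^2)$. If $\mu\ge2c$ then $\sigma^2\le2$, and otherwise $\sigma^2\lesssim c^2/\beta$. In both cases $\sigma^2\lesssim L$.

Evaluating the density at $\tau_c$,
$$\frac{\phi(\tau_c)}{\mathcal Z}=\frac{\beta\,\phi(\tau_c/\sigma)}{\sigma\,\Pi(\tau_c/\sigma)}\gtrsim\frac\beta{\sqrt L}.$$
This implies $\tau_c\lesssim\sqrt L$, and so $\mu\asymp b$. ∎

### 2.2 Probabilistic approach to a second lifting

Fix $0<c\le Cb$ and put $c_1=c\sqrt n$ and $c_2=(c+b)\sqrt n$. For a function $X$ of two independent groups of variables, with expectations $E_1$ and $E_2$, define
$$[X]=\frac1{c_1}\log E_1\big(E_2e^{c_2X}\big)^{c_1/c_2}.$$

**Lemma 2.** *Let $0<\delta\le1/4$. Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent standard normal vectors, each the sum of a first-group Gaussian part of variance $1-\delta$ and a second-group part of variance $\delta$. Then*
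$$E\max_{x\in S_{ric}}s\|Ax\|\le\big[s\|g\|\big]+\Big[\max_{x\in S_{ric}}h^Tx\Big]-\sqrt n\Big(\frac c2+b\delta-Cb\delta^2-o(1)\Big).$$

*Proof.* Fix a finite $\mathcal T\subset S_{ric}$ and $\vartheta>c_2$, and let
$$X=\frac1\vartheta\log\sum_{x\in\mathcal T}\exp\Big(\vartheta\big(s\|\bar Ax+\bar g\|+\bar h^Tx\big)\Big).$$
At time $u\in[0,1]$ the arguments have independent centered Gaussian entries with the following variances.

| | first group | second group |
|---|---|---|
| $\bar A$ | $u$ | $0$ |
| $\bar g$ | $(1-\delta)(1-u)$ | $\delta(1-u)$ |
| $\bar h$ | $1-u-\delta(1-u^2)$ | $\delta(1-u^2)$ |

Put $\Phi(u)=[X]$ and $Y=c_2^{-1}\log E_2e^{c_2X}$. Let $X'$ be $X$ with the second group resampled. Let $E^*$ denote expectation with the weight
$$W=\exp\big(c_2(X-Y)+c_2(X'-Y)+c_1(Y-\Phi)\big),\qquad EW=1 .$$

By the heat equation, the derivative of $[X]$ in the second-group variance of an argument is
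$$\tfrac12E^*\big(\nabla\!\cdot\!\nabla X+c_2\|\nabla X\|^2\big),$$
with derivatives taken in that argument. For a first-group variance one subtracts $\frac12(c_2-c_1)E^*\,\nabla X\cdot\nabla X'$ from this. The second derivatives of the norm are locally square integrable for $m\ge3$, so its singularity causes no difficulty.

To each $x$ attach $y=s(\bar Ax+\bar g)/\|\bar Ax+\bar g\|$. The gradients of $X$ in $\bar A,\bar g,\bar h$ are the Gibbs averages of $yx^T,y,x$. For two samples put $U=1-x^Tx'$ and $V=1-y^Ty'$. Write $\langle\cdot\rangle$ when both are drawn from the Gibbs weights of $X$, and $\langle\cdot\rangle'$ when the second is drawn from those of $X'$.

The Laplacians of $\|\bar Ax+\bar g\|$ in $\bar A$ and in $\bar g$ are equal. Taking the $\bar A$ term minus the $\bar g$ and $\bar h$ terms, the Laplacians of $X$ thus contribute $-\vartheta\langle UV\rangle$, and the squared gradients contribute $\langle UV\rangle-1$. Therefore
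$$2\Phi'(u)=-(\vartheta-c_2)E^*\langle UV\rangle-c_2+(c_2-c_1)\Big((1-\delta)(1-2u\delta)-E^*\big\langle(U-\delta)(V-2u\delta)\big\rangle'\Big). \tag{4}$$
The first term is nonpositive. It remains to bound the last average from below.

The two vectors $\bar Ax+\bar g$ in that average are $\hat Av$ and $\hat Av'$. Here $\hat A$ is $m\times(n+3)$ and standard Gaussian under the unweighted law,
$$v=\big(\sqrt u\,x,\ \sqrt{(1-\delta)(1-u)},\ \sqrt{\delta(1-u)},\ 0\big),$$
and $v'$ is formed from $x'$ with the last two entries exchanged. These are unit vectors with $1-v^Tv'=uU+(1-u)\delta$.

Consider the event that all submatrices of $\hat A/\sqrt m$ with $2k+3$ columns have singular values in $[1/C_2,C_2]$. By (2), there are at most $e^{Cm}$ such submatrices and $m-2k\gtrsim m$. By (G1) and (G2), for any prescribed $C_3$ we can choose $C_2$ so that this event fails with probability at most $e^{-C_3m}$.

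The function $\log W$ is $O(c_2)$-Lipschitz in the standardized variables, $E\log W\le0$, and $c_2^2\lesssim m$. Hence $EW^2\le e^{Cm}$. For large $C_3$, Cauchy–Schwarz shows that the event also has weighted probability $1-o(1)$, uniformly in $u,\vartheta,\mathcal T$.

An injective linear map with condition number $\kappa$ changes distances between normalized vectors by a factor of at most $2\kappa$ in either direction. So on this event
$$V\asymp uU+(1-u)\delta .$$
If $U<\delta$ this gives $V\lesssim\delta$, and if $V<2u\delta$ it gives $U\lesssim\delta$. In every case,
$$(U-\delta)(V-2u\delta)\ge-C\delta^2 .$$
Integrating (4) now gives
$$\Phi(1)\le\Phi(0)-\frac{c_1}2-(c_2-c_1)\big(\delta-C\delta^2-o(1)\big).$$
Finally, $\Phi(1)\ge E\max_{\mathcal T}s\|Ax\|$ by Jensen's inequality, and $\Phi(0)$ splits into a $g$ part and an $h$ part. Let $\vartheta\to\infty$, and then let $\mathcal T$ become dense. ∎

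### 2.3 Evaluating the gain

We use the hypercontractive inequality of Bobkov, Gentil and Ledoux [15]. Let $Q_rf(w)=\inf_{w'}\{f(w')+\|w-w'\|^2/(2r)\}$. For a Gaussian vector with any mean and covariance $\delta\,\mathrm{Id}$, and for $0<p<p'$,
$$\frac1{p'}\log Ee^{p'Q_{(p'-p)\delta}f}\le\frac1p\log Ee^{pf}. \tag{5}$$
A $1$-Lipschitz function satisfies $Q_rf\ge f-r/2$. Applying (5) to the second group, and then Laplace's method, gives
$$\big[s\|g\|\big]\le\sqrt n\big(I_{sph}(c)+b\delta/2+o(1)\big). \tag{6}$$

Now take $(\mu,\nu)$ from Lemma 1 and define
$$Y_1(w)=\frac1c\log Ee^{cf_\mu(w+\sqrt\delta Z)},\qquad Y_2(w)=\frac1{c+b}\log Ee^{(c+b)f_{\mu+b\delta}(w+\sqrt\delta Z)} .$$
Since $f_{\mu+b\delta}\le Q_{b\delta}f_\mu$, (5) gives $0\le Y_2\le Y_1$.

For each coordinate,
$$\sqrt n\,h_ix_i\le f_{\mu+b\delta}(h_i)+\tfrac12(\mu+b\delta)nx_i^2+\nu\mathbf 1_{x_i\ne0}.$$
Let $w\sim N(0,1-\delta)$. Then $Ee^{cY_1(w)}=\mathcal Z$ and $Ee^{cY_2(w)}\le\mathcal Z-cE(Y_1-Y_2)(w)$. Summing over coordinates and using $\mathcal Z\le2$, we obtain
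$$\Big[\max_{S_{ric}}h^Tx\Big]\le\sqrt n\Big(I_{ric}(c)+\frac{b\delta}2-\frac12E(Y_1-Y_2)(w)+o(1)\Big). \tag{7}$$

Set $\delta=\omega^2/L$ with $\omega$ small, and consider a point with $|w-\tau_c|\le\sqrt\delta$. Write $w+\sqrt\delta Z=\tau_c+\sqrt\delta\,v$, where $v\sim N(v_0,1)$ and $|v_0|\le1$. By Lemma 1, $l=b\tau_c\sqrt\delta/\mu\asymp\omega$. At this argument, $bf_\mu=(J_1)_+$ and $bf_{\mu+b\delta}=(J_2)_+$, where
$$J_1=lv+O(\omega^2v^2),\qquad J_2=J_1-\frac{l^2}2+O\big(\omega^3(1+v^2)\big).$$
Both are $O(\omega(1+v^2))$, so the cumulant expansions give
$$bY_1=E(J_1)_++\frac c{2b}\operatorname{Var}\big((J_1)_+\big)+O(\omega^3),$$
$$bY_2=E(J_2)_++\frac{c+b}{2b}\operatorname{Var}\big((J_2)_+\big)+O(\omega^3).$$
By dominated convergence, as $\omega\to0$ and uniformly in the other parameters,
$$\frac{2b(Y_1-Y_2)}{l^2}-\big(P(v>0)-\operatorname{Var}(v_+)\big)\longrightarrow0 .$$
The Gaussian Poincaré inequality is strict for the non-affine function $v_+$. So $P(v>0)-\operatorname{Var}(v_+)$ has a positive minimum over $|v_0|\le1$, and $Y_1-Y_2\gtrsim\omega^2/b$ for small $\omega$.

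Since $\delta\tau_c^2\lesssim1$, the event $|w-\tau_c|\le\sqrt\delta$ has probability $\gtrsim\sqrt\delta\,\phi(\tau_c)\gtrsim\omega b^2/L^2$. Thus
$$E(Y_1-Y_2)(w)\gtrsim\omega^3b/L^2. \tag{8}$$
These estimates give the first half of Theorem 1.

**Theorem 2** (improved bounds). *Under (2), for both signs, $\limsup sE\xi_s\le s\hat\xi_s-\Delta/C$.*

*Proof.* By Lemma 2 and (6)–(8), for every $c\le Cb$,
$$\sqrt\alpha\,\limsup sE\xi_s\le F_s(c)-\big(\omega^3/C-C\omega^4\big)\,b/L^2 .$$
Fix a small $\omega=\omega(K)$ and take the infimum over $c$. ∎

## 3 Limiting the possible improvement

We now show that some submatrix comes within $O(\Delta)$ of the lifted bound. The tools are a truncated second moment of a likelihood ratio, as in [16], conditioning on a critical point, as in [17], and Frieze's use of concentration to complete a second moment argument [18]. The work lies in keeping every loss in the exponent down to $O(k/L)$.

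Until Theorem 3 we assume $\beta\le\beta_0(K)$, with $\beta_0$ sufficiently small.

### 3.1 Simplifying the lifted bounds

Consider $\xi>0$ in the window
$$s(\xi-1)>0,\qquad|\alpha I(\xi)/\beta-L|\le\log L. \tag{9}$$
Put $\epsilon=\xi^2-1$ and $\tau^2=2L+\log L$. Then
$$\xi\asymp1,\qquad m\epsilon^2\asymp kL,\qquad e^{-\tau^2/2}=\beta/\sqrt L .$$
The ratio $(\xi-1/\xi)^2/(2I(\xi))$ exceeds $1$, because $\xi^{-2}-1+\log\xi^2>0$, and it tends to $2$ as $\xi\to1$. Hence $1+1/C\le t/\tau^2\le C$.

Let $M(a)=E(Z^2\mid|Z|>a)$. The function $M(a)/a^2$ decreases from $\infty$ to $1$, so there is a unique $a\asymp1$ with $M(a)/a^2=t/\tau^2$. With $\sigma=\tau/a$, define
$$\mathcal E=\frac t{2\sigma^2}+\log\big(\sigma\Pi(\tau/\sigma)\big),\qquad\Sigma(\xi)=L+1+\mathcal E-\frac\alpha\beta I(\xi).$$
The expression for $\mathcal E$ is stationary in $\sigma$, so $d\mathcal E/dt=1/(2\sigma^2)=O(1/L)$. Also $\mathcal E=\frac12\log L+O(1)$. Therefore $\Sigma$ passes from above $1$ to below $-1$ across (9), and
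$$-s\Sigma'(\xi)\asymp\sqrt{\alpha L/\beta}=1/(L\Delta). \tag{10}$$

In (3) use this $\sigma$ and $\lambda=L+\log(\sigma\Pi(a))=\tau^2/2+O(1)$. The argument of $\Pi$ is then $a+O(1/L)$, so the right side is $\beta(\Sigma(\xi)+O(1/L))$. Consequently
$$\Sigma(\xi)\le-C/L\quad\Longrightarrow\quad s\hat\xi_s\le s\xi. \tag{11}$$
Our goal is to show that $\xi$ is asymptotically attained when $\Sigma(\xi)\ge C/L$.

Let $v$ have the law of $Z/\sqrt{M(a)}$ given $|Z|>a$. Let $w$ be the increasing quantile function of $v^2$, and put $w_0=w(0)=\tau^2/t$ and $d_0(\theta)=\int_0^\theta w$. The density of $v^2$ is $O(1)$ and its hazard rate is $\gtrsim1$. Hence
$$\theta\lesssim w(\theta)-w_0\lesssim\log\frac1{1-\theta},\qquad d_0(\theta)-w_0\theta\asymp\theta^2. \tag{12}$$

The cost of replacing columns that carry squared mass $d$ of a singular vector will be $k\Psi(d)$, where
$$\Psi(d)=\frac\alpha{2\beta}\Big(\epsilon d-\log\frac{1+\epsilon}{1+\epsilon(1-d)}\Big),\qquad\Psi'(d)=\frac t2\cdot\frac{1+\epsilon}{\epsilon+1/(1-d)} .$$

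**Lemma 3.** *Fix $\theta_0=\theta_0(K)\in(0,1)$. If $\beta_0$ is small enough, then for $0\le\theta\le1-\theta_0$ and $d_0(\theta)\le d\le1$,*
$$\Psi(d)\ge\frac{\tau^2}2\theta+\frac LC(d-w_0\theta).$$

*Proof.* Let $\varphi(\theta)=2\Psi(d_0(\theta))/\tau^2-\theta$ and $z=w(\theta)/w_0$. Put
$$r=1-d_0(\theta)=\frac{P(\chi_3^2>a^2z)}{P(\chi_3^2>a^2)}.$$
Then $\varphi(0)=0$ and
$$\varphi'(\theta)=\frac{\Theta(z)}{\epsilon+1/r},\qquad\Theta(z)=(1+\epsilon)z-\epsilon-\frac1r .$$
Thus $\varphi$ depends only on $(a,\epsilon)$, which lies in a compact subset of $(0,\infty)\times(-1,\infty)$. The $\chi^2_3$ density is log-concave, and hence so is its tail. It follows that $\Theta$ is strictly concave, with $\Theta(1)=0$.

Suppose first that $\varphi(1)=0$. Then $\Theta'(1)>0$, since otherwise $\varphi$ would be strictly decreasing. So $\varphi''(0)>0$, and $\varphi$ first increases and then decreases. Hence $\varphi(\theta)/\theta^2$, extended continuously to $\theta=0$, is positive on $[0,1-\theta_0]$.

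By joint continuity and compactness, $\varphi(\theta)\gtrsim\theta^2$ on this interval whenever $|\varphi(1)|$ is sufficiently small. In the window (9),
$$\varphi(1)=\frac{2\alpha I(\xi)}{\beta\tau^2}-1=O\Big(\frac{\log L}L\Big),$$
so this applies.

Finally, $\Psi'(d)\asymp L(1-d)$ and $1-d_0(\theta)\ge\theta_0$ give $\Psi(d)-\Psi(d_0(\theta))\gtrsim L(d-d_0(\theta))$. Combine the two estimates with (12). ∎

### 3.2 Probabilistic approach to the converse

Let $\mathcal X$ consist of the $x\in S^{k-1}$ such that $kx_i^2\ge w_0$ for all $i$, and the empirical law of the $kx_i^2$ is within quadratic Wasserstein distance $\iota_k$ of the law of $v^2$. Here $\iota_k\to0$ sufficiently slowly.

Let $\mathsf h$ be the differential entropy of $v$, and take a vector of $k$ independent copies of $v$. By the central limit theorem and the law of large numbers, with probability at least $1/3$ its norm is at most $\sqrt k$, its direction is in $\mathcal X$, and its density is $e^{-k\mathsf h+o(k)}$. Comparing with the volume of the ball of radius $\sqrt k$, the normalized surface measure satisfies
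$$|\mathcal X|\ge e^{-k\mathcal D-o(k)},\qquad\mathcal D=\tfrac12\log(2\pi e)-\mathsf h=\tfrac12\log(et)-\mathcal E. \tag{13}$$

For $x\in\mathcal X$ and a set $D$ of coordinates, define
$$\eta_x(D)=\frac1L+\Big(\|x_D\|^2-\frac{w_0|D|}k\Big)^{1/2}.$$
Since $\|x_D\|^2\ge d_0(|D|/k)-o(1)$, (12) gives
$$|D|/k\lesssim\eta_x(D),\qquad\|x_D\|^2\lesssim\eta_x(D). \tag{14}$$
For $\eta\ge1/L$, the bounded density of $v^2$ gives
$$\#\{D:\eta_x(D)\le\eta\}\le e^{k\eta}\prod_i\big(1+e^{-(kx_i^2-w_0)/\eta}\big)\le e^{Ck\eta}. \tag{15}$$

We now plant a singular value. Take $u$ uniform on $[\xi\sqrt m,\xi\sqrt m+1]$, $x$ uniform on $\mathcal X$, $y$ uniform on $S^{m-1}$, and an $m\times k$ standard Gaussian matrix $G$, all independent. Let $\mathsf P$ be the law of
$$B=uyx^T+(\mathrm{Id}-yy^T)\,G\,(\mathrm{Id}-xx^T).$$

Call an $m\times k$ matrix $B$ *good* if $B^TBx=u^2x$ for some such $u$ and $x$, and the matrix $R$ defined by $B^TB/m=\mathrm{Id}+\epsilon(xx^T+R)$ satisfies
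$$|\operatorname{tr}R|\le\sqrt k,\qquad\|R_{DD}\|\le C_4\sqrt{\eta_x(D)/L}\quad\text{for all }D. \tag{16}$$
For a good matrix, $\|Rx\|=o(1)$ and $\|R\|\lesssim L^{-1/2}$. In particular, $u$ and $\pm x$ are unique.

For large $C_4$ we have $\mathsf P(\text{good})\to1$. Indeed, under $\mathsf P$ the trace is bounded in probability. For each $D$, apply (G1) on the subspace $(\mathrm{Id}-xx^T)\mathbb R^D$, with $r$ a large multiple of $\sqrt{k\eta_x(D)}$. By (14) and $m\epsilon^2\asymp kL$ this yields (16), and (15) permits a union bound over $D$.

Let $\ell$ be the density of $\mathsf P$ relative to the standard Gaussian law, and let $\tilde G$ be the block of $B$ from $x^\perp$ to $y^\perp$. Separate one eigenvalue in the Wishart joint density [19]. This shows that for a Gaussian matrix the intensity of $(u,x,y,\tilde G)$, relative to $du$, uniform $x,y$ and Gaussian $\tilde G$, is
$$\frac{\sqrt\pi\,2^{(3-m-k)/2}}{\Gamma(m/2)\Gamma(k/2)}\;u^{m-k}e^{-u^2/2}\,\big|\det(u^2\mathrm{Id}-\tilde G^T\tilde G)\big|. \tag{17}$$
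On good matrices, $1/\ell$ equals $|\mathcal X|$ times (17). By (16), the logarithm of the absolute determinant is $k\log(m|\epsilon|)+O(k/L)$. By Stirling's formula, the logarithm of (17) is then
$$-mI(\xi)+\frac k2\log(et)+O(k/L).$$
Put $N=\binom nk$, so that $\log N=k(L+1+O(1/L))$. With (13) we obtain
$$\ell\le Ne^{-k\Sigma(\xi)+Ck/L}\quad\text{on good matrices}. \tag{18}$$

Write $A_S$ for the submatrix with columns in $S$, and define
$$\mathcal N=\frac1N\sum_{|S|=k}\ell(A_S)\,\mathbf 1\{A_S\text{ is good}\}.$$
Then $E\mathcal N\to1$. We bound $E\mathcal N^2$ by splitting the pairs $S,S'$ according to the size of $T=S\cap S'$.

### 3.3 Bounding pairs with a small intersection

**Lemma 4.** *There is $\theta_0=\theta_0(K)>0$ such that pairs with $|T|\le\theta_0k$ contribute $O(\sqrt m)$ to $E\mathcal N^2$.*

*Proof.* Let $|T|=i=\theta k$. By (12), every $x\in\mathcal X$ satisfies
$$\|x_T\|^2\lesssim\theta^{3/4}+o(1),\qquad k\sum_{j\in T}x_j^4\lesssim\theta^{1/2}+o(1). \tag{19}$$
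Take $\theta_0$ small enough that $\|x_T\|^2\le1/2$. The constants in this proof do not depend on $\theta_0$.

Drop the indicators. Since $\mathsf P$ is invariant under column permutations, $E\,\ell(A_S)\ell(A_{S'})=E\ell_T^2$, where $\ell_T$ is the relative density of $i$ columns under $\mathsf P$.

Given $u$ and $y$, we have $B_T^Ty=ux_T$, which has a Lebesgue density $\psi$. Given also $x_T$, the rows of $B_T$ in an orthonormal basis of $y^\perp$ are independent $N(0,\mathrm{Id}-x_Tx_T^T)$. With $d=1-\|x_T\|^2$, the conditional relative density is therefore
$$\ell_T^{u,y}=\frac{\psi(B_T^Ty)}{\phi^{\otimes i}(B_T^Ty)}\;d^{-(m-1)/2}\exp\Big(-\frac{\|(\mathrm{Id}-yy^T)B_Tx_T\|^2}{2d}\Big),\qquad x_T=\frac{B_T^Ty}u .$$
By convexity it suffices to bound $E(E_y\ell_T^{u,y})^2$ for each fixed $u$.

Take $y,y'$ with $p=y^Ty'$, and integrate $\ell_T^{u,y}\ell_T^{u,y'}$ against the Gaussian law. The result is an average over independent uniform $x,x'\in\mathcal X$. Put $q=x_T^Tx'_T$ and $d'=1-\|x'_T\|^2$. The quantity averaged is the product of the following factors.

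* The correlation of $B_T^Ty$ and $B_T^Ty'$ gives
$$(1-p^2)^{-i/2}\exp\frac{u^2\big(2pq-p^2(2-d-d')\big)}{2(1-p^2)}.$$
* The direction in $\operatorname{span}(y,y')$ orthogonal to $y$ gives
$$d^{-1/2}\exp\Big(-\frac{u^2(q-p(1-d))^2}{2d(1-p^2)}\Big).$$
The direction orthogonal to $y'$ gives the same with $d'$.
* Each of the other $m-2$ directions gives $(1-q^2)^{-1/2}$.

Their product is
$$\frac{(1-p^2)^{-i/2}}{\sqrt{dd'}\,(1-q^2)^{(m-2)/2}}\exp\Big(u^2\,\frac{p(p-q)-\frac12(p-q)^2(1/d+1/d')}{1-p^2}\Big).$$
By the symmetry $(p,q)\to(-p,-q)$ we may assume $0\le q\le1/2$. Since $d+d'\le2(1-q)$, we have $\frac12(1/d+1/d')\ge1/(1-q)$. The density of $p$ is at most $\sqrt m(1-p^2)^{(m-3)/2}$.

Put $m'=m-i-3$ and $\kappa=u^2/m'$. The integrand in $p$ is then at most $2\sqrt m\,e^{(i+1)q^2+m'\Omega_\kappa(p)}$, where
$$\Omega_\kappa(p)=\frac12\log\frac{1-p^2}{1-q^2}+\kappa\frac{q(p-q)}{(1+p)(1-q)} .$$
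The maximizer $p_\kappa\ge0$ solves
$$\frac{p(1+p)}{1-p}=\kappa\,\frac{q(1+q)}{1-q}.$$
The left side has derivative at least $1$ on $[0,1)$, so $|p_\kappa-q|\le3|\kappa-1|q$. Since $\Omega_1\le\Omega_1(q)=0$, it follows that $\Omega_\kappa\le6(\kappa-1)^2q^2$. Also $|\kappa-1|\lesssim|\epsilon|$. Hence
$$E\ell_T^2\le4\sqrt m\;E_{x,x'}e^{CkLq^2}.$$

Suppose $\theta\le L^{-3}$. Given the magnitudes of the coordinates, $q$ is a Rademacher sum, with variance $O(L^{-3/2}/k)$ by (19). The last expectation is then at most $2$.

Suppose $L^{-3}\le\theta\le\theta_0$. By (19), the expectation is at most $e^{CkL\theta^{3/2}}$. The fraction of pairs with $|T|=i$ is at most $\binom ki(k/n)^i\le e^{-\theta kL/2}$. For small $\theta_0$ these terms sum to $o(1)$. ∎

### 3.4 Bounding pairs with a large intersection

Fix $\theta_0$ from Lemma 4.

**Lemma 5.** *Pairs with $|T|>\theta_0k$ contribute at most $e^{-k\Sigma(\xi)+Ck/L}$ to $E\mathcal N^2$.*

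*Proof.* Let $A_S$ and $A_{S'}$ be good, with associated $x,R$ and $x',R'$. Put $D=S\setminus T$, $D'=S'\setminus T$ and $j=|D|$. At the cost of a factor $2$, we count only pairs with
$$\eta_{x'}(D')\le\eta:=\eta_x(D).$$
By (18), it suffices to show that, given any good $A_S$, the expected number of such $S'$ is at most $e^{Ck/L}$. The case $j=0$ contributes one, so let $j\ge1$.

Put $\zeta=\sqrt{\eta/L}$, so that $1/L\le\zeta\le\eta$. Write $d=\|x_D\|^2=1-r$ and $d'=\|x'_{D'}\|^2=1-r'$. Then $r,r'\ge w_0\theta_0$, and (14) gives $d,d',j/k\lesssim\eta$.

*The common columns.* The two Gram matrices share the block
$$H=x_Tx_T^T+R_{TT}=x'_T(x'_T)^T+R'_{TT}.$$
It has one eigenvalue of order one, and all its other eigenvalues are $O(L^{-1/2})$. From $\|Rx\|=o(1)$ and (16),
$$\|R_{TT}x_T\|\lesssim\zeta,\qquad x_T^TR_{TT}x_T=x_D^TR_{DD}x_D+o(1)=O(\zeta\eta).$$
The same holds with primes. After choosing the sign of $x'$, both $\mathbf e=x_T/\sqrt r$ and $\mathbf e'=x'_T/\sqrt{r'}$ are therefore within $O(\zeta)$ of a unit top eigenvector of $H$. Their Rayleigh quotients are within $O(\zeta^2)$ of the top eigenvalue. Consequently
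$$\|\mathbf e-\mathbf e'\|\lesssim\zeta,\qquad d'=d+O(\zeta\eta),\qquad\|A_T\mathbf e\|^2=m\big(1+\epsilon r+O(\zeta\eta)\big). \tag{20}$$

*The new columns.* Define
$$y_0=\frac{A_T\mathbf e}{\|A_T\mathbf e\|},\qquad\gamma=A_{D'}^Ty_0,\qquad\mathbf f=\frac\gamma{\|\gamma\|},\qquad\chi=\|A_{D'}\mathbf f\|^2-\|\gamma\|^2 .$$
Given $A_S$, with no condition on $A_{S'}$, the vector $\gamma$ is standard normal in $\mathbb R^j$ and $\chi$ is an independent $\chi^2_{m-1}$ variable. We now locate both on the event being counted.

We have
$$A_{D'}^TA_T\mathbf e=m\epsilon\big((\mathbf e^Tx'_T)\,x'_{D'}+R'_{D'T}\mathbf e\big).$$
Since $R'_{D'T}x'_T=-R'_{D'D'}x'_{D'}+o(1)$, (16) and (20) give
$$\|R'_{D'T}\mathbf e\|\lesssim\zeta\sqrt\eta+\zeta/\sqrt L\lesssim\zeta\sqrt\eta .$$
Put $\Lambda=\epsilon\sqrt{mr/(1+\epsilon r)}$, so that $\Lambda^2\asymp kL$. It follows that
$$\|\gamma/\Lambda-x'_{D'}\|\lesssim\zeta\sqrt\eta,\qquad\|\gamma\|^2=\Lambda^2\big(d+O(\zeta\eta)\big). \tag{21}$$
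In particular $(\mathbf f^Tx'_{D'})^2=d+O(\zeta\eta)$. By (16), $\|A_{D'}\mathbf f\|^2=m(1+\epsilon d+O(|\epsilon|\zeta))$. Subtracting $\|\gamma\|^2$,
$$\frac\chi m=\rho+O(|\epsilon|\zeta),\qquad\rho=\frac{1+\epsilon}{1+\epsilon r}=1+O(|\epsilon|\eta). \tag{22}$$

The absence of small entries confines $\gamma$ further. Since $\eta_{x'}(D')\le\eta$,
$$\sum_{i\in D'}\big||x'_i|-\sqrt{w_0/k}\big|\lesssim\sqrt k\,\eta^2 .$$
The first error in (21) has $\ell_1$ norm $\lesssim\sqrt j\,\zeta\sqrt\eta\lesssim\sqrt k\,\eta^2$. So $\gamma$ lies within $\ell_1$ distance $Ck\sqrt L\eta^2$ of one of the $2^j$ points $\Lambda\sqrt{w_0/k}\,(\pm1,\dots,\pm1)$. This region has volume at most $(Ck\sqrt L\eta^2/j)^j$.

*The count.* Bound the density of $\gamma$ using (21), and the probability of (22) by Chernoff's inequality. The main terms in the two exponents add up to
$$\frac{\Lambda^2d}2+\frac m2(\rho-1-\log\rho)=k\Psi(d)+o(k).$$
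Each error is $O(kL\zeta\eta)=O(k\sqrt L\,\eta^{3/2})$. For a given $D$, the expected number of admissible $D'$ is thus at most
$$\Big(\frac{en}j\Big)^j\Big(\frac{Ck\sqrt L\,\eta^2}j\Big)^j\exp\Big(-k\Psi(d)+Ck\sqrt L\,\eta^{3/2}\Big).$$
Since $d\ge d_0(j/k)-o(1)$, Lemma 3 gives
$$k\Psi(d)\ge\frac{j\tau^2}2+\frac{kL}C\Big(\eta-\frac1L\Big)^2-o(k).$$
The factor $e^{-j\tau^2/2}=(\beta/\sqrt L)^j$ reduces the two prefactors to $(Ck\eta/j)^{2j}\le e^{Ck\eta}$.

Now sum over $D$, grouping by $\lceil k\eta\rceil$ and using (15). Writing $\eta=z/L$, the total is at most
$$Ck\,\max_{z\ge1}\exp\Big(\frac kL\Big(Cz+Cz^{3/2}-\frac{(z-1)^2}C\Big)\Big)=e^{O(k/L)}.\qquad∎$$

We can now state the converse, with no restriction to small $\beta$.

**Theorem 3** (limit on any improvement). *Under (2), for both signs, $\liminf sE\xi_s\ge s\hat\xi_s-C\Delta$.*

*Proof.* Let $\beta\le\beta_0$. Choose $\xi',\xi''$ in (9) with $\Sigma(\xi')=C_5/L$ and $\Sigma(\xi'')=-C_5/L$, where $C_5$ is a large constant.

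At $\xi=\xi'$, Lemmas 4 and 5 give $E\mathcal N^2=O(\sqrt m)$. By Cauchy–Schwarz, a good submatrix exists with probability $\gtrsim m^{-1/2}$. On that event $s\xi_s\ge s\xi'-m^{-1/2}$. Gaussian concentration then gives $\liminf sE\xi_s\ge s\xi'$. On the other hand, $s\hat\xi_s\le s\xi''$ by (11), and $|\xi'-\xi''|\lesssim\Delta$ by (10).

If $\beta>\beta_0$, then $L\asymp1$. A single column shows that $\liminf sE\xi_s\ge s$, and Lemma 1 gives $s(\hat\xi_s-1)\lesssim\Delta$. ∎

*Proof of Theorem 1.* The two-sided estimates follow from Theorems 2 and 3 and concentration. Theorem 2 and the single-column bound give $s(\hat\xi_s-1)\ge\Delta/C$, and Lemma 1 gives $s(\hat\xi_s-1)\lesssim L^2\Delta$. This proves the last assertion for $\beta>\beta_0$. For $\beta\le\beta_0$, use also $s(\hat\xi_s-1)\ge|\xi'-1|\asymp L^2\Delta$. ∎

**Remark.** Replace $\mathcal X$ by the whole sphere, and keep only the conditions $|\operatorname{tr}R|\le\sqrt k$ and $\|R\|\lesssim L^{-1/2}$. Then (17) shows that the expected number of supports reaching $\xi$ is at least $\exp\big(k(\Sigma(\xi)+\mathcal D-O(1/L))\big)$. Here $\mathcal D$ is the relative entropy of $v$ with respect to $Z$, so $\mathcal D\asymp1$. By (10), for small $\beta$ a plain union bound over supports misses the truth by at least a multiple of $L\Delta$, even with exact tail probabilities. Lifting removes this factor $L$.

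## 4 Conclusion

In the range (2), both lifted bounds of [4] can be improved by a multiple of $\sqrt{\beta/\alpha}\,\log^{-3/2}(1/\beta)$, and by no more than another such multiple. This confirms, for small $\beta$, Stojnic's expectation that the upper bound is nearly optimal. It also shows that the lower bound has the same order of accuracy.

Both halves of the proof are governed by the roughly $k/L$ coordinates closest to the threshold for entering the support. They produce the gain in Section 2 and set the size of the loss in Lemma 5.

We have not made the constants explicit, so Theorem 1 gives no new numerical entries for the tables of [4]. It also does not address $\beta\ge\alpha/2$, or the order of the error as $\beta L/\alpha\to\infty$.
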